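# The Distribution Free Newsboy with a Random Stock Level: Randomized Orders and Independent Yields

Claude

*Autonomous unpublished manuscript*

We ask whether a newsboy who knows only the mean and variance of demand should order at random. For one period, with demand unrestricted in sign, we find the exact worst-case shortage of a stock level independent of demand. Its randomness costs nothing if and only if it is dominated, in convex order, by the uniform distribution between Scarf's two points. As a result, the $(s,S)$ rule for a fixed ordering cost can be beaten, and we give the min–max rule in closed form. Under any purchasing cost, randomization gains at most $0.1145\ldots$ standard deviations, valued at price less salvage. This constant is sharp. For an infinite horizon with a fixed cost, backorders, no lead time and given conditional moments, we determine the min–max costs asymptotically as the holding cost vanishes. In this limit the best deterministic policy costs up to $(\coth 1)^{1/2}\simeq1.146$ times as much as a randomized one.

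Key words: inventory, min–max, newsboy problem, random yield, randomization, convex order

## INTRODUCTION

A newsboy must choose his stock before he sees the demand. Scarf [1] found the order that maximizes the worst expected profit over all demand distributions with mean $\mu$ and variance $\sigma^2$. Gallego and Moon [2] shortened the proof and treated several variants. For a fixed ordering cost they obtained an $(s,S)$ rule. For a binomial yield, independent of demand, they added the variance of the yield to $\sigma^2$ and applied Scarf's bound.

Placed side by side, these two variants raise a question. A newsboy who tosses a coin to decide whether to order avoids part of the fixed cost, but gives himself a random yield. Is the exchange worth making? Adding variances suggests that every fluctuation of the stock has a price. That calculation, however, uses only the absence of correlation. Under independence, we find that a substantial amount of randomness is free, and that the coin helps, for a range of initial inventories, however small the fixed cost.

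Randomization is known to help in non-convex problems under ambiguity [3, 4], notably in pricing with moment information [5]. Natarajan and Zhou [6] gave the mean–variance bound for three-piece linear functions, which covers the evaluation of a given two-point stock level. Yield has been studied with mean, absolute deviation and range information by Boonstra *et al.* [7]. Li and Prokhorov [8] study independent sums in which every term is known only through two moments, whereas here the distribution of the stock is known or chosen. As far as we know, neither the criterion for free randomness nor the min–max randomized ordering rules have been given before.

We first extend Scarf's bound to a random stock level. We then apply it to general purchasing costs, to a fixed cost, and to random yields. Finally we take up the infinite horizon problem proposed at the end of [2]. The closest work there is Gallego's [9] bound for continuous review $(Q,r)$ policies. We show that, under periodic review and Scarf's usual condition on the costs, the same expression is within an explicit error of the min–max cost over all policies.

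## SCARF'S BOUND FOR A RANDOM STOCK LEVEL

We keep the parameters of [2].

| | |
|---|---|
| $c>0$ | unit cost |
| $p=c(1+m)$, $s=c(1-d)$ | selling price and salvage value, with $m,d>0$ |
| $\alpha=d/(m+d)$, $\beta=1-\alpha$ | normalized costs of overstocking and understocking |
| $\mathcal G$ | distributions on the real line with mean $\mu$ and variance $\sigma^2>0$ |

Let $D$ be the demand, and put
$$r(y)=[\sigma^2+(y-\mu)^2]^{1/2},\qquad \psi(y)=\frac{r(y)+\mu-y}{2},\qquad L(y)=\alpha(y-\mu)+\psi(y).$$
Scarf's bound [1, 2] states that $E(D-y)^+\le\psi(y)$ on $\mathcal G$. Equality holds only for the distribution on the two points $y\pm r(y)$, which we call *Scarf's distribution at $y$*. The strictly convex function $L$ has minimum $\sigma\sqrt{\alpha\beta}$, attained at Scarf's order
$$Q^S=\mu+\frac{\sigma(\beta-\alpha)}{2\sqrt{\alpha\beta}}.$$
The two points at $Q^S$ are $x_-=\mu-\sigma\sqrt{d/m}$ and $x_+=\mu+\sigma\sqrt{m/d}$.

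Now let the stock be an integrable random variable $Y$, independent of $D$. Define
$$\phi_Y(x)=E(x-Y)^+,\qquad B(Y)=\sup_{G\in\mathcal G}E(D-Y)^+=\sup_{G\in\mathcal G}E\phi_Y(D).$$
We write $Y\preceq Z$ for the convex order: $Ef(Y)\le Ef(Z)$ for all convex $f$. Equivalently, $EY=EZ$ and $\phi_Y\le\phi_Z$ [10]. A uniform variable on an interval $J$ is denoted by $U(J)$, or by $U[u,u+R]$ when the ends are shown.

**Lemma 1**

If $Y\preceq Z$ and $Z$ has a density bounded by $1/R$, then
$$B(Y)\le E(\mu-Z)^++\frac{\sigma^2}{2R}.\tag{1}$$
If $Y\preceq U[u,u+R]$, then
$$B(Y)\le\frac{\sigma^2+(\mu-u)^2}{2R}.\tag{2}$$
When $Y=U[u,u+R]$, every $G\in\mathcal G$ carried by this interval attains (2).

**Proof**

We have $\phi_Y(x)\le\phi_Z(x)\le\phi_Z(\mu)+\phi_Z'(\mu)(x-\mu)+(x-\mu)^2/(2R)$. For the uniform variable, $\phi_U(x)\le(x-u)^2/(2R)$, with equality on $[u,u+R]$. Put $x=D$ and take expectations. ∎

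**Lemma 2**

For every $Y$, some pair $(Z,R)$ as in Lemma 1 gives equality in (1). If $Y$ takes finitely many values, $Z$ can be taken uniform on a finite union of disjoint open intervals $J_i$ of total length $R$, such that $P(Y\in J_i)=|J_i|/R$ and $(Y\mid Y\in J_i)\preceq U(J_i)$.

**Proof**

We use the duality theorem for moment problems [11]. Since $\sigma>0$, it states that $B(Y)$ is the minimum of $Eq(D)$ over polynomials $q\ge\phi_Y$ of degree at most two, and that this minimum is attained. A minimizer $q$ lies above $(x-EY)^+$, so its quadratic coefficient is positive. Call that coefficient $1/(2R)$.

Let $\bar\phi$ be the infimum of all parabolas with this coefficient that lie above $\phi_Y$. Thus $\bar\phi(x)-x^2/(2R)$ is the least concave majorant of $\phi_Y(x)-x^2/(2R)$. Explicitly,
$$\bar\phi(x)=\inf_z\left\{\frac{(x-z)^2}{2R}+j(z)\right\},\qquad j(z)=\sup_t\left\{\phi_Y(z+t)-\frac{t^2}{2R}\right\}.$$
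The function $j$ is convex, and hence so is $\bar\phi$. Moving the supremum inside the expectation gives $j(z)\le\phi_Y(z+R/2)$. The choices $z=x$ and $z=x-R$ then give
$$\phi_Y(x)\le\bar\phi(x)\le\min\{\phi_Y(x+R/2),\ R/2+\phi_Y(x-R/2)\}.$$
So $\bar\phi$ has the same asymptotes as $\phi_Y$, and therefore $\bar\phi=\phi_Z$ for some $Z\succeq Y$. Because $\bar\phi(x)-x^2/(2R)$ is concave, $Z$ has a density bounded by $1/R$. Finally,
$$\phi_Z(\mu)+\frac{\sigma^2}{2R}\le q(\mu)+\frac{\sigma^2}{2R}=B(Y).$$

Suppose $Y$ takes finitely many values. Wherever the convex function $\phi_Y$ touches its differentiable majorant $\phi_Z$, it is differentiable with the same slope. Hence the open set $\{\phi_Z>\phi_Y\}$ contains every atom of $Y$. On a component $J$ of this set the concave majorant is affine, so $Z$ has density $1/R$ there and $J$ is bounded. Equality of slopes at the ends of $J$ gives $P(Y\in J)=|J|/R>0$. There are therefore finitely many components, of total length $R$. Subtracting the common tangent at the left end of $J$ from $\phi_Y\le\phi_Z$, and using equality at the right end, gives $(Y\mid Y\in J)\preceq U(J)$. ∎

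Thus $B(Y)$ is exactly the smallest of the bounds (1). We can now say when randomness is free.

**Proposition 1**

Let $\nu=EY$ and $r=r(\nu)$. Then $B(Y)\ge\psi(\nu)$, with equality if and only if $Y\preceq U[\nu-r,\nu+r]$.

**Proof**

The inequality follows from $\phi_Y(x)\ge(x-\nu)^+$. If the convex order relation holds, (2) gives
$$B(Y)\le\frac{\sigma^2+(\mu-\nu+r)^2}{4r}=\psi(\nu).$$

Conversely, suppose $B(Y)=\psi(\nu)$, and take $q$ as in Lemma 2. The non-negative function $q(x)-(x-\nu)^+$ has mean zero under Scarf's distribution at $\nu$, so it vanishes at $\nu\pm r$. This forces $q(x)=(x-\nu+r)^2/(4r)$. Hence $\phi_Y\le\phi_U$ on $[\nu-r,\nu+r]$. At the two ends this says that $E(\nu-r-Y)^+=E(Y-\nu-r)^+=0$, so $\phi_Y=\phi_U$ outside the interval. ∎

**Remark 1**

Let $Y$ equal $y+Q$ with probability $\theta$ and $y$ otherwise, where $Q>0$. Then
$$Y\preceq U[\,y-(1-\theta)Q,\ y+(1+\theta)Q\,].\tag{3}$$
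Indeed, cutting this interval at $y+(1-\theta)Q$ leaves two pieces with probabilities $1-\theta$ and $\theta$, and means $y$ and $y+Q$. A bounded variable is dominated by the two-point variable with the same mean on the ends of its range. Hence any $Y$ whose range has length at most $r(EY)$ is free. In particular, a range of length $\sigma$ is always free.

Scarf's distribution changes with $y$. No member of $\mathcal G$ attains $\psi$ everywhere, since $\psi$ is the shortage function of a distribution with infinite variance [12]. The next proof finds the member that comes closest. Let $\delta=0.1145\ldots$ be the root in $(0,\tfrac12)$ of
$$4\delta^2-\ln(4\delta^2)=3,$$
and let $J^\circ$ be the closed interval with centre $\mu$ and half-length $\sigma(1/(4\delta)-\delta)\simeq2.068\sigma$.

**Proposition 2**

For every $Y$,
$$E\psi(Y)-\delta\sigma\le B(Y)\le E\psi(Y).\tag{4}$$
The lower bound is attained by $Y=U(J^\circ)$.

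**Proof**

The upper bound follows by conditioning on $Y$. For the lower bound put
$$T(y)=\max\{\psi(y)-\delta\sigma,\ (\mu-y)^+\}.$$
For $0<t<\frac12$, the difference $\psi(y)-(\mu-y)^+$ exceeds $\sigma t$ exactly when $|y-\mu|<\sigma(1/(4t)-t)$. So the convex function $T$ equals $(\mu-y)^+$ outside $J^\circ$. It follows that $T(y)=E(D^\circ-y)^+$ for a variable $D^\circ$ on $J^\circ$ with mean $\mu$. Its variance is
$$2\int[T(y)-(\mu-y)^+]\,dy=4\sigma^2\int_\delta^{1/2}\left(\frac1{4t}-t\right)dt=\frac{\sigma^2}{2}\,[4\delta^2-\ln(4\delta^2)-1]=\sigma^2.$$
Hence $B(Y)\ge ET(Y)\ge E\psi(Y)-\delta\sigma$. For $Y=U(J^\circ)$, the first inequality is an equality by Lemma 1, and the second by the definition of $J^\circ$. ∎

## THE GENERAL PURCHASING COST CASE

Suppose the stock must lie in a given non-empty Borel set, and that reaching level $y$ costs $\Pi(y)$, where $\Pi$ is a Borel function. This covers fixed charges, quantity discounts and minimum lots. Put $C(y)=[\Pi(y)-sy]/(p-s)$. The worst expected profit from a randomized level $Y$ is $(p-s)[\mu-EC(Y)-B(Y)]$. We therefore seek
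$$V=\inf_Y\{EC(Y)+B(Y)\},$$
over feasible $Y$ for which $Y$ and $C(Y)$ are integrable.

**Proposition 3**

(a) For every such purchasing cost,
$$V=\inf\left\{EC(Y)+\frac{\sigma^2+(\mu-u)^2}{2R}\ :\ u\in\mathbb R,\ R>0,\ Y\text{ feasible},\ Y\preceq U[u,u+R]\right\}.\tag{5}$$

(b) Suppose the feasible set is $[I,\infty)$ and $\Pi$ is concave on it, a fixed charge for $y>I$ being allowed. Then $V$ is unchanged if only the following two-parameter rules are used. Draw $U$ uniformly from $[u,u+R]$, where $u+R/2\ge I$. Order up to $U$ if $U>2I-u$, and otherwise order nothing.

(c) Randomization raises the best worst-case profit by at most $\delta\sigma(p-s)$. This gain is attained for an increasing concave purchasing cost.

**Proof**

(a) By (2), $V$ is at most the right side of (5). For the converse we may assume that $Y$ takes finitely many values. Indeed, along almost every sequence of empirical distributions of $Y$, the means of $C$ converge to $EC(Y)$ and the distribution functions converge in $L^1$. The latter implies uniform convergence of $\phi$, and hence convergence of $B$.

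Let $v=EC(Y)+B(Y)$. By Lemma 2 there is a finite family of disjoint open intervals $J_i$ and feasible variables $Y_i\preceq U(J_i)$ such that
$$\frac{\sigma^2}{2}+\sum_i|J_i|\,\big[EC(Y_i)+E(\mu-U(J_i))^+-v\big]\le0.\tag{6}$$
Choose such a family with as few intervals as possible. It is not empty, because $\sigma>0$.

No two intervals of a smallest family share an endpoint. Otherwise we could merge them, mixing the two variables in proportion to the lengths, without changing the left side of (6).

If $\mu\notin J_i$, the $i$th bracket equals $EC(Y_i)+(\mu-EY_i)^+-v$. It is negative, since otherwise the interval could be deleted. Widening $J_i$ about its midpoint preserves $Y_i\preceq U(J_i)$, and leaves the bracket unchanged until $J_i$ reaches $\mu$. It therefore preserves (6).

Widen each such interval in turn until it reaches $\mu$. By minimality, it never touches another interval. At the end every closure contains $\mu$, so there is just one interval, say $(u,u+R)$. Inequality (6) now reads
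$$EC(Y_1)+\frac{\sigma^2+(\mu-u)^2}{2R}\le v.$$

(b) Let $Y\ge I$ and $Y\preceq U=U[u,u+R]$. Then $u+R/2\ge I$. Let $Y^*$ be the stock under the stated rule. If $u\ge I$, then $Y^*=U$. If $u<I$, then $I$ is the mean of $U$ on $[u,2I-u]$. In that case $\phi_{Y^*}$ vanishes up to $I$, equals $\phi_U$ from $2I-u$ onwards, and is linear in between. Since $\phi_Y$ is convex and vanishes at $I$, we have $Y\preceq Y^*\preceq U$ in both cases.

Apply $Y\preceq Y^*$ to the concave functions $\min\{C(y),\,C(I)+n(y-I)\}$ and let $n\to\infty$. This gives $EC(Y^*)\le EC(Y)$. The claim follows from (2) and (5).

(c) By (4), $V\ge\inf_y[C(y)+\psi(y)]-\delta\sigma$. For equality, take the feasible set $[I,\infty)$ to contain $J^\circ$, and let
$$\Pi(y)=s(y-I)+(p-s)[\psi(I)-\psi(y)].$$
The marginal cost decreases and lies between $s$ and $p$, so $\Pi$ is increasing when $s\ge0$. Here $C+\psi$ is constant, and $U(J^\circ)$ improves on every deterministic order by $\delta\sigma$. ∎

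**Remark 2**

For fixed $u$ and $R$, problem (5) is a Bayesian persuasion problem with a uniform prior. The methods of Dworczak and Martini [13] thus become available for suitably regular costs that are not concave.

## THE FIXED ORDERING COST CASE

Let $I$ be the initial inventory, and let an order cost $A>0$ in addition to $c$ per unit. Put $a=A/(p-s)$. The worst expected profit from $Y\ge I$ is $c(m\mu+I)-(p-s)K(Y)$, where
$$K(Y)=aP(Y>I)+\alpha(EY-\mu)+B(Y).$$
The $(s,S)$ rule of [2] minimizes $K$ over constants. To minimize it over all $Y$, define
$$I_-=x_--\frac a\beta,\qquad I_+=\mu+\frac{(\beta-\alpha)\sqrt{a^2+\alpha\beta\sigma^2}-a}{2\alpha\beta}.$$

**Proposition 4**

We have $I_-<I_+$, and the following rule minimizes $K$. If $I\le I_-$, order up to $Q^S$. If $I\ge I_+$, order nothing. If $I_-<I<I_+$, order
$$Q=\left[\frac{\sigma^2+4a(\mu-I-a)}{4\alpha\beta}\right]^{1/2}\quad\text{units with probability}\quad\theta=\beta-\alpha+\frac{\mu-I-2a}{Q},\tag{7}$$
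and otherwise order nothing. In this last case $0<\theta<1$, the minimum is
$$v=(\beta-\alpha)a+2\alpha\beta Q,$$
and every deterministic order is strictly worse.

**Proof**

Write $x=\mu-I$, $r=r(I)$ and $\Delta=\beta-\alpha$, so that $1-\Delta^2=4\alpha\beta$. For a given demand distribution put $\ell(y)=\alpha(y-\mu)+E(D-y)^+$. In each case we exhibit a distribution that is worst for the rule, and against which the rule is best.

*The thresholds.* As $I$ increases, $\Delta r+x$ decreases strictly from $+\infty$ to $-\infty$. At the point where it equals $2a$, we have $4a(x-a)=x^2-\Delta^2r^2$. Hence, at that point,
$$Q=r,\qquad v=\frac{r+\Delta x}{2},\qquad v^2=a^2+\alpha\beta\sigma^2,\qquad a-\Delta v=2\alpha\beta x.$$
The last two equations identify the point as $I_+$. At $I_-$, substitution gives $Q=\sigma/(2\sqrt{\alpha\beta})+a/\beta$ and $v=a+\sigma\sqrt{\alpha\beta}$. Since $v$ decreases in $I$, we obtain $I_-<I_+$, and between the thresholds
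$$\sqrt{a^2+\alpha\beta\sigma^2}<v<a+\sigma\sqrt{\alpha\beta}.\tag{8}$$

*The outer cases.* If $I\le I_-$, use Scarf's distribution at $Q^S$. Then $\ell$ is minimized at $Q^S$, and $\ell(I)=\beta x\ge a+\sigma\sqrt{\alpha\beta}$. So ordering up to $Q^S$ is best.

If $I\ge I_+$, use Scarf's distribution at $I$. It has mass $(r+x)/(2r)$ at $I+r$. An order therefore reduces $\ell$ by at most $(\Delta r+x)^+/2\le a$, so ordering nothing is best.

*The middle case.* Eliminating $x$ by means of (7) gives
$$4a\alpha\beta Q\,\theta=v^2-a^2-\alpha\beta\sigma^2,\qquad 4a\alpha\beta Q(1-\theta)=\alpha\beta\sigma^2-(v-a)^2+4\alpha a^2.$$
By (8), $\theta>0$ and $(1-\theta)Q>a/\beta$. Thus $t=a/[(1-\theta)Q]$ lies in $(0,\beta)$. Give the demand masses $\beta-t$, $t$ and $\alpha$ at
$$x_1=I-(1-\theta)Q,\qquad x_2=I+(1-\theta)Q,\qquad x_3=I+(1+\theta)Q.$$
Since $(1-\theta)Q=2\alpha Q+2a-x$, we find
$$E(D-x_1)=2a+2\alpha Q=\mu-x_1,$$
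$$\operatorname{Var}D=4a(1-\theta)Q+4\alpha Q^2-(2a+2\alpha Q)^2=4\alpha\beta Q^2-4a(x-a)=\sigma^2.$$
So this distribution belongs to $\mathcal G$.

Its function $\ell$ has slope $-t$ on $(x_1,x_2)$, is constant on $[x_2,x_3]$, and then increases. The minimum is $\alpha(x_3-\mu)=v-a$, and $\ell(I)=v-a+t(1-\theta)Q=v$. Every action therefore costs at least $v$. Since $I+Q\in[x_2,x_3]$, both actions in (7) cost exactly $v$.

By (3), the stock $Y$ under the rule satisfies $\phi_Y(z)\le(z-x_1)^2/(4Q)$. Equality holds at $x_1,x_2,x_3$, where both sides take the values $0$, $(1-\theta)^2Q$ and $Q$. Hence no member of $\mathcal G$ is worse for the rule, and $K(Y)=v$.

Finally, a positive deterministic order costs at least $a+\sigma\sqrt{\alpha\beta}>v$. Ordering nothing costs $L(I)>\ell(I)=v$, because a three-point distribution cannot attain Scarf's bound. ∎

**Remark 3**

The range of randomization does not disappear as $A\to0$. It tends to $(x_-,Q^S)$, over which $\theta$ falls linearly from one to zero. Also, whenever the distribution used in the proof is non-negative, the rule remains min–max for non-negative demand.

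**Example 1**

Take the data of Example 5 in [2]: $c=35.10$, $p=50.30$, $s=25$, $\mu=900$, $\sigma=122$ and $A=500$. The deterministic rule orders up to 925 when $I<824$. Proposition 4 randomizes for $767.7<I<885.2$. At $I=824$ it orders about 142 units with probability 0.459, and the worst demand is concentrated near 747, 901 and 1031. The guaranteed expected profit rises by about \$188, or 38% of the fixed cost.

## THE RANDOM YIELD CASE

Suppose that releasing $Q$ units produces $Y_Q$ good ones, independently of demand, with $EY_Q=\rho Q$ and $\rho>0$. As in [2], measure $m$ and $d$ relative to $\hat c=c/\rho$. The worst expected profit is then $\hat cm\mu-(p-s)K_\rho(Q)$, where
$$K_\rho(Q)=\alpha(\rho Q-\mu)+B(Y_Q).$$

Gallego and Moon replace $B(Y_Q)$ by Scarf's bound with variance $\sigma^2+\operatorname{Var}Y_Q$. They set aside the conditional bound $E\psi(Y_Q)$ as the larger of the two. In fact, concavity of the square root shows that it is never larger, and by (4) it is within $\delta\sigma$ of the true value. Often no correction for the variance of the yield is needed at all.

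**Proposition 5**

(a) Let $Q^S>0$ and $Y_Q=QX$, where $X$ has a unimodal density with mean $\rho$. Then $\min_QK_\rho(Q)$ equals its value $\sigma\sqrt{\alpha\beta}$ for a constant yield if and only if
$$x_-\le Q^SX/\rho\le x_+\quad\text{almost surely}.$$
In that case $Q^S/\rho$ is the unique min–max order.

(b) Let $Y_Q$ be binomial with parameters $Q$ and $\rho$. Then
$$0\le K_\rho(Q)-L(\rho Q)\le\frac\sigma\kappa\,e^{-\kappa},\qquad\text{where }\ \kappa=\frac{\sigma^2}{8Q\rho(1-\rho)+4\sigma/3}.$$

**Proof**

(a) We have $K_\rho(Q)\ge L(\rho Q)\ge\sigma\sqrt{\alpha\beta}$. By Proposition 1, equality holds throughout exactly when $\rho Q=Q^S$ and $Y_Q\preceq U[x_-,x_+]$. This relation implies the stated condition.

Conversely, assume the condition and take $Q=Q^S/\rho$. Unless $Y_Q$ is itself uniform on $[x_-,x_+]$, its density exceeds the uniform density on a single interval. Subtract from any convex function its chord over that interval. The remainder is non-positive on the interval and non-negative outside, so its mean under $Y_Q$ is at most its uniform mean. The chord has the same mean under both distributions. Hence $Y_Q\preceq U[x_-,x_+]$.

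(b) Put $Y=Y_Q$ and $\nu=\rho Q$. Let $Y'$ be the point of $[\nu-\sigma/2,\nu+\sigma/2]$ nearest to $Y$. By Remark 1, $B(Y')=\psi(EY')$. Since $-1<\psi'<0$,
$$B(Y)\le\psi(EY')+E(Y'-Y)^+\le\psi(\nu)+E|Y-Y'|.$$
Bernstein's inequality gives
$$P(|Y-\nu|>t)\le2\exp\left\{-\frac{t^2}{2Q\rho(1-\rho)+2t/3}\right\}.$$
For $t\ge\sigma/2$ this is at most $2e^{-2\kappa t/\sigma}$. Integrating over that range gives $E|Y-Y'|\le(\sigma/\kappa)e^{-\kappa}$. ∎

**Example 2**

Use the demand and prices of Example 1, with $\hat c=35.10$, no initial stock and no fixed cost. Then $[x_-,x_+]\simeq[801,1050]$. If $X$ is uniform on $[0.8,1]$, the order $Q^S/0.9\simeq1028$ delivers between 822 and 1028 units, so it is min–max. Adding variances charges this order about \$170 for the uncertain yield. The true charge is zero.

For a binomial yield with $\rho=0.9$ and $Q=1028$, the bound of [2] adds 0.185 units to the worst expected shortage. The true addition is below $10^{-6}$.

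## THE INFINITE HORIZON CASE

In period $t$ the inventory $I_t$ is raised at once to $Y_t\ge I_t$, and then $I_{t+1}=Y_t-D_t$. Shortages are backordered. The cost of the period is
$$A\mathbf 1_{\{Y_t>I_t\}}+h(Y_t-D_t)^++b(D_t-Y_t)^+,$$
where $A,h,b>0$. The first level $Y_1$ may be chosen freely. Demands are now non-negative, with $\mu>0$, and the conditional distribution of $D_t$ given earlier demands belongs to $\mathcal G$.

A deterministic policy uses only past demands. A randomized policy may also use random numbers that are independent of the demand process. We judge a policy by the upper limit of its expected cost per period, under the worst admissible process. Let $V_{\rm det}$ and $V_{\rm ran}$ be the infima over the two classes of policies. Finite-horizon min–max models with deterministic orders are studied in [14].

In this section put
$$\alpha=\frac h{h+b},\quad\beta=\frac b{h+b},\quad a=\frac A{h+b},\quad H=\frac{hb}{h+b},\quad M=\mu+\frac{\sigma^2}\mu.$$
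In Lemma 3 and in the proofs, costs are divided by $h+b$. The expected holding and backorder cost at level $y$ is then $\ell(y)=\alpha(y-\mu)+E(D-y)^+$, as before.

**Lemma 3**

Let $k$ be bounded and $0\le W\le a$. Suppose that in each period, conditionally on everything known when $Y_t$ is chosen, the expected holding and backorder cost is at least $g-k(Y_t)$, and
$$EW(Y_t-D_t)\le W(Y_t)-k(Y_t)+\varepsilon.$$
Then the average cost is at least $g-\varepsilon$.

**Proof**

The ordering cost is at least $W(Y_t)-W(I_t)$. So the expected cost of each period $t\ge2$ is at least $g-\varepsilon+EW(I_{t+1})-EW(I_t)$. These terms telescope. ∎

Define
$$R=\left[\frac{\sigma^2+2a\mu}{\alpha\beta}\right]^{1/2},\qquad u=\mu-\alpha R,\qquad\Gamma=(hb\sigma^2+2A\mu H)^{1/2}.$$
The *random start policy* draws $Y_1$ uniformly from $[u,u+R)$. Whenever the inventory falls below $u$, it orders the multiple of $R$ that returns it to this interval.

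The uniform distribution of inventory under batch ordering is classical [15]. The expression $\Gamma$, and the calculation leading to it, are those of Gallego [9]. What we add is the lower bound over all policies, and the comparison with deterministic ones.

**Proposition 6**

The random start policy costs at most $\Gamma$. If $b/h\ge(\sigma/\mu)^2$, then
$$\Gamma-HM\le V_{\rm ran}\le\Gamma.\tag{9}$$
If $u\le0$ and both $u$ and $R$ are integer multiples of $M$, then $V_{\rm ran}=\Gamma$.

**Proof**

Put $\gamma=\alpha\beta R=\Gamma/(h+b)$. Under the policy, $Y_t$ is congruent to $Y_1-D_1-\dots-D_{t-1}$ modulo $R$. It is therefore uniform on $[u,u+R)$ and independent of the demand process. The probability of an order is at most $\mu/R$. By (2), the expected cost per period is at most
$$\frac{a\mu}R+\alpha\left(u+\frac R2-\mu\right)+\frac{\sigma^2+(\mu-u)^2}{2R}=\gamma.\tag{10}$$

For the lower bounds we use independent demands with a common distribution carried by $[u,u+R]$. For any such distribution, $\ell(u)=\ell(u+R)=\gamma$. The equality case of Lemma 1, together with (10), gives
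$$\int(\gamma-\ell(y))^+dy=a\mu.$$
Given $g\le\gamma$, put
$$k=(g-\ell)^+,\qquad W(y)=E\sum_{n\ge0}k(y-D_1-\dots-D_n).$$
Then $EW(y-D)=W(y)-k(y)$. By Lemma 3, every policy costs at least $g$, provided that $W\le a$.

To prove (9), place the demand on $\mu-\sigma^2/(\beta R)$ and $\mu+\beta R=u+R$. The lower point exceeds $u$, because $\alpha\beta R^2>\sigma^2$. It is non-negative, because $\beta R\mu>\sigma\mu\sqrt{b/h}\ge\sigma^2$. The graph of $(\gamma-\ell)^+$ is a triangle with base $R$ and height $\eta=2a\mu/R$. Choose
$$\lambda=(1-M/R)^+,\qquad g=\gamma-(1-\lambda)\eta.$$
Then the graph of $k$ is a triangle with area $\lambda^2a\mu$ and height $\lambda\eta$.

Lorden's inequality [16] states that the expected number of partial sums in $[0,z]$, including the empty sum, is at most $z/\mu+ED^2/\mu^2=(z+M)/\mu$. Conditioning on the first entrance gives the same bound for any interval of length $z$. Integrating over the level sets of $k$, we obtain
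$$W\le\lambda^2a+\lambda\eta M/\mu=a(\lambda^2+2\lambda M/R)\le a.$$
Moreover, $\gamma-g\le2a\mu M/R^2\le\alpha\beta M$. This proves (9).

For the last assertion, place the demand on $0$ and $M$, and take $g=\gamma$. Now $k$ is piecewise linear with breakpoints at multiples of $M$. Hence $M\sum_{j\in\mathbb Z}k(y-jM)=\int k=a\mu$ for every $y$. Each level $y-jM$ with $j\ge0$ is occupied for $M/\mu$ periods on average, so $W\le a$. ∎

**Remark 4**

The upper bound uses only the marginal moments of the demands, and the lower bounds use independent, identically distributed demands. Proposition 6 therefore holds for every class of non-negative processes between these two extremes.

Against a deterministic policy, past demands reveal the stock level. Let $w>0$ solve
$$\sinh w\cosh w-w=2a\mu/\sigma^2.\tag{11}$$
Put $t_0=\frac12\ln(b/h)$, $s^*=\mu+\sigma\sinh(t_0-w)$ and $S^*=\mu+\sigma\sinh(t_0+w)$.

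**Proposition 7**

If $s^*\ge M/2$, then
$$\left|V_{\rm det}-\sigma\sqrt{hb}\,\cosh w\right|\le\tfrac12hM(e^{2w}-1),\tag{12}$$
and the $(s^*,S^*)$ policy meets the upper estimate.

**Proof**

The substitution $y=\mu+\sigma\sinh(t_0+z)$ gives $L(y)=\sigma\sqrt{\alpha\beta}\cosh z$. Put $g=\sigma\sqrt{\alpha\beta}\cosh w$ and $k=(g-L)^+$. Then $k$ is carried by $[s^*,S^*]$. Since $\cosh t_0=1/(2\sqrt{\alpha\beta})$, equation (11) gives
$$\int k=\frac{\sigma^2}2\int_{-w}^w(\cosh w-\cosh z)\cosh z\,dz=a\mu.$$
On $[s^*,S^*]$,
$$|L'|=\frac{\sqrt{\alpha\beta}\,|\sinh z|}{\cosh(t_0+z)}\le2\alpha e^w\sinh w=\alpha(e^{2w}-1).$$
Let $W(y)=\mu^{-1}\int_{-\infty}^yk$, so that $0\le W\le a$. For every $G\in\mathcal G$, Taylor's formula yields
$$|EW(y-D)-W(y)+k(y)|\le\varepsilon,\qquad\text{where }\ \varepsilon=\tfrac12\alpha M(e^{2w}-1).\tag{13}$$

Start at $S^*$, and order up to $S^*$ whenever $I_t\le s^*$. The ordering cost is then exactly $W(Y_t)-W(I_t)$. The remaining expected cost is at most $L(Y_t)=g-k(Y_t)$. Telescoping with (13) bounds the average cost by $g+\varepsilon$.

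Now take any deterministic policy. Given past demands, let $D_t$ have Scarf's distribution at $\max\{Y_t,s^*\}$. This process is admissible, since $y-r(y)\ge0$ for $y\ge M/2$. If $Y_t\ge s^*$, then $\ell(Y_t)=L(Y_t)\ge g-k(Y_t)$. If $Y_t<s^*$, then $\ell(s^*)=g\ge\ell(S^*)$, and convexity gives $\ell(Y_t)\ge g$. Lemma 3 and (13) bound the average cost below by $g-\varepsilon$. ∎

**Proposition 8**

Fix $A$, $b$, $\mu$ and $\sigma$, and let $w_0>0$ solve $\sinh w_0\cosh w_0-w_0=2A\mu/(b\sigma^2)$. As $h\to0$,
$$\frac{V_{\rm ran}}\Gamma\to1,\qquad\frac{V_{\rm det}}{V_{\rm ran}}\to\frac{\cosh w_0}{(1+\sinh w_0\cosh w_0-w_0)^{1/2}}.$$
The last limit always exceeds one. Its maximum is $(\coth1)^{1/2}\simeq1.146$, attained at $w_0=1$.

**Proof**

As $h\to0$, we have $w\to w_0$ and $s^*\to\infty$. So (9) and (12) apply for small $h$. Their errors are $O(h)$, while the main terms have order $\sqrt h$. By (11), $\Gamma^2=hb\sigma^2N(w)$, where $N(w)=1+\sinh w\cosh w-w$. This gives both limits.

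Next, $\cosh^2w-N(w)=w-(1-e^{-2w})/2>0$. The derivative of $\ln[\cosh^2w/N(w)]$ is $2(1-w)\tanh w/N(w)$. Hence the ratio $\cosh^2w/N(w)$ is largest at $w=1$, where it equals $\coth1$. ∎

## CONCLUDING REMARKS

Scarf's worst demand is tailored to the stock level. When the stock is drawn independently, one demand distribution must serve against all of its values. This is why moderate yield uncertainty is free, and why economies of scale can make a randomized order better than every deterministic one.

Three matters remain open. We have not treated the single-period problem with non-negative demand when that restriction binds. The infinite horizon value is determined up to the error in (9), and exactly only for the parameters identified in Proposition 6. Finally, for several items under a budget that must hold for every realization, the orders would have to be randomized jointly, and we do not know the best rule.
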